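# A Simple Analysis of Active Learning for Multiple Target Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main guarantee of Tang and Huang for active learning (AL) with multiple target models, the label complexity bound of DIAM-online. The existing proof invokes the RobustCAL theorem, which rests on localized empirical process theory. We replace this theory with one observation: a rare set can be measured by counting the blocks of the sample that miss it. The textbook VC bound, applied to blocks, then yields the result with no extra logarithmic loss. We also show that the printed theorem needs two corrections when there are several models. A model that is accurate enough must stop requesting labels, and the failure probability must be shared among the models. We prove the corrected theorem, and give a counterexample for the omission of either correction.

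## 1 Introduction

Labels are costly, and a system deployed on several devices may need several models trained on the same labels. Tang and Huang [13] formalized this problem and proposed DIAM, which queries points in the disagreement regions of the target models. Their main guarantee [13, Theorem 2] bounds the label complexity of its online version in the agnostic case.

The published proof is short because it cites the corresponding theorem for RobustCAL [6, Theorem 5.4]. The difficult feature of that theorem is the factor $d\,\mathrm{Log}\,\theta$, where $d$ is the VC dimension and $\theta$ is the disagreement coefficient. A direct VC argument gives the logarithm of the sample size in place of $\mathrm{Log}\,\theta$. The sharper factor comes from the bounds of Giné and Koltchinskii [5], which combine a localized entropy estimate, Talagrand's concentration inequality and peeling. This suggests a question: "*Is the ordinary, non-localized VC bound already enough?*"

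In this paper, we show that it is. Suppose that every set in a family has probability at most $p$, and cut the sample into blocks of about $1/p$ points. An additive estimate of the probability that a block misses a set gives an estimate of that set's probability at scale $p$. Passing to blocks multiplies the VC dimension by only $\mathrm{Log}(1/p)$. Inside a disagreement region we can take $p\ge 1/\theta$, which explains the factor $d\,\mathrm{Log}\,\theta$. The rest is an induction and a sum over dyadic scales.

Theorem 2 of [13] cannot be proved exactly as printed. Its proof adds up the labels that each model needs, but the algorithm lets a model keep querying after that need is met. Its union bound over $k$ models also requires $\delta/k$ in place of $\delta$. We make these two corrections and prove that neither can be dropped. All hypotheses and all other terms of the bounds are unchanged. For $k=1$ we recover the full RobustCAL bounds.

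Section 2 reviews related work, and Section 3 sets up the problem. Section 4 contains the block argument, and Section 5 presents the algorithm and the theorem. After the conclusion, the appendix completes the proofs.

## 2 Related work

Agnostic disagreement-based AL originates with Balcan *et al.* [2]. Our induction on version spaces and our count of queries follow the standard pattern of Koltchinskii [10] and Hanneke [6]. Hanneke and Nowak [7] present a short version of this pattern, which assumes a uniform Bernstein inequality and loses logarithmic factors. The multiple-model setting is due to Tang and Huang [13] and was extended in [9]. Our comments concern the conference version [13].

From the sampling side, our Lemma 1 is the small-set case of a theorem of Li *et al.* [11]. The simplest proof of that theorem known to us is by Csikós and Mustafa [3]. It works from first principles, using iterated subsampling, a packing bound and variance-sensitive chaining. They note that the theorem implies the additive VC bound, while we use a one-step reduction in the opposite direction. Ailon *et al.* [1] and Tao and Wang [14] have combined such relative approximations with the disagreement coefficient, and Lemma 2 is in the same spirit. Thus we claim no novelty for the statements of these two lemmas.

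The ingredients of the reduction also have precedents. Pooling observations comes from group testing [4], and averaging blocks over permutations is due to Hoeffding [8]. The VC bound for blocks is known in multiple-instance learning [12]. We have not found them combined in this way before.

## 3 Label Complexity for Multiple Models

### 3.1 Notations and Definitions

We consider binary classification with data distribution $P$ and target concept $h^*$, under the usual measurability assumptions. Let $\mathrm{dist}(h,g)=P(h\ne g)$ and $\mathrm{er}(h)=\mathrm{dist}(h,h^*)$. The empirical error is $\mathrm{er}_{\mathcal L}$ on the labeled set $\mathcal L$, and $\mathrm{er}_m$ on the first $m$ points of an i.i.d. stream.

The target models are hypothesis spaces $\mathcal C_1,\dots,\mathcal C_k$. As in [13], the least error $\nu_i$ in $\mathcal C_i$ is attained by some $h_i^*$. A space with a single hypothesis needs no labels, so we take all VC dimensions to be at least 1. We write $\mathrm{Log}\,y=\max\{\ln y,1\}$, and $\lesssim$ hides a universal constant.

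**Definition 1. *Label Complexity:*** *An algorithm achieves label complexity $\tilde\Lambda$ if, for all $\varepsilon,\delta\in(0,1)$ and every budget $t\ge\tilde\Lambda(\varepsilon,\delta)$, with probability at least $1-\delta$ its outputs $\hat h_i\in\mathcal C_i$ satisfy $\mathrm{er}(\hat h_i)\le\nu_i+\varepsilon$ for all $i$.*

**Definition 2. *Disagreement Coefficient:*** *Let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ differ. For $f\in\mathcal C$ and $r>0$, let $\mathrm B(f,r)=\{h\in\mathcal C:\mathrm{dist}(h,f)\le r\}$ and*
$$\theta(r)=\theta_f^{\mathcal C}(r)=1\vee\sup_{r'>r}\frac{P(\mathrm{DIS}(\mathrm B(f,r')))}{r'}.$$

The function $\theta$ is nonincreasing. Since $r\theta(r)=r\vee\sup_{\lambda>1}P(\mathrm{DIS}(\mathrm B(f,\lambda r)))/\lambda$, we also have
$$r\theta(r)\text{ is nondecreasing},\qquad P(\mathrm{DIS}(\mathrm B(f,r)))\le r\theta(r).\tag{1}$$
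In particular, $\theta$ is continuous.

### 3.2 From a Single Model to Multiple Models

For completeness, we first record the realizable reduction of [13]. Its proof below is only a condensed form of theirs. Like theirs, it assumes that a nearest hypothesis under $\mathrm{dist}$ can be selected.

**Theorem 1.** *If $h^*\in\bigcup_i\mathcal C_i$ and some algorithm has label complexity $\Lambda$ on this union, then $\tilde\Lambda(\varepsilon,\delta)=\Lambda(\varepsilon/2,\delta)$ is achievable.*

*Proof.* With probability at least $1-\delta$, the algorithm returns $g$ with $\mathrm{er}(g)\le\varepsilon/2$. By the triangle inequality, $\mathrm{dist}(\cdot,g)$ and $\mathrm{er}(\cdot)$ then differ by at most $\varepsilon/2$ everywhere. On each $\mathcal C_i$, a minimizer of the former minimizes the latter to within $\varepsilon$. □

The substantial case is the agnostic one, to which we now turn.

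## 4 Local Deviation Bounds from Blocks

We use three textbook results [16].

- **Chernoff's bound.** If $N$ is binomial with mean $\mu$ and $0<\eta\le1$, then $\mathbb P(|N-\mu|>\eta\mu)\le2e^{-\eta^2\mu/3}$.
- **Sauer's lemma.** A family of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points.
- **The VC bound.** Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. For a family $\mathcal A$ of VC dimension at most $v$ and every $u\ge1$,
$$\Big\|\sup_{A\in\mathcal A}|Q_n(A)-Q(A)|\Big\|_{L^u}\lesssim\sqrt{(v+u)/n}.\tag{2}$$

Inequality (2) is the usual bound $\sqrt{v/n}$ on the mean [16, Theorem 8.3.23], together with the bounded differences inequality. Its standard proof uses chaining, but it involves no variance, noise condition or localization. By Markov's inequality, a nonnegative variable exceeds $e$ times its $L^u$ norm with probability at most $e^{-u}$.

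**Lemma 1.** *There is a universal $C_1$ with the following property. Let $\mathcal A$ have VC dimension at most $d$, and let $p>0$ satisfy $Q(A)\le p$ for all $A\in\mathcal A$. If $0<\eta\le1$, $u\ge1$ and*
$$np\eta^2\ge C_1\big(d\,\mathrm{Log}(1/p)+u\big),$$
*then $\sup_A|Q_n(A)-Q(A)|\le2\eta p$ with probability at least $1-e^{-u}$.*

*Proof.* For $p>1/8$ this follows directly from (2). Otherwise let $s=\lfloor1/(4p)\rfloor$, so that $1/8\le sp\le1/4$. Cut $b=\lfloor n/s\rfloor\ge np$ consecutive blocks of size $s$ from the sample. A block misses $A$ with probability $\varphi(Q(A))$, where $\varphi(y)=\max\{1-y,0\}^s$ for real $y$.

If the events "the block misses $A$" shatter $v\ge d$ blocks, Sauer's lemma gives $2^v\le(evs/d)^d$. So these events have VC dimension $\lesssim d\,\mathrm{Log}\,s$. By (2), the fraction $F(A)$ of blocks that miss $A$ satisfies
$$\Big\|\sup_A|F(A)-\varphi(Q(A))|\Big\|_{L^u}\lesssim\sqrt{(d\,\mathrm{Log}\,s+u)/b}\le\eta/\sqrt{C_1}.$$

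Let $U(A)$ be the average of $F(A)$ over all orderings of the sample. Each ordering has the same law, so by the triangle inequality $U$ obeys the same bound. For large $C_1$, with probability at least $1-e^{-u}$,
$$|U(A)-\varphi(Q(A))|<\eta/16\quad\text{for all }A.\tag{3}$$

Now $U(A)$ is the chance that $s$ sample points drawn without replacement all miss $A$. With $n_A=nQ_n(A)$, this gives
$$\varphi\big(n_A/(n-s)\big)\le U(A)\le\varphi(n_A/n).\tag{4}$$

For $y\le2p$ we have $-\varphi'(y)\ge s(1-2sp)\ge s/2$. Moving the argument by $\eta p$ from $Q(A)$, in either direction, therefore changes $\varphi$ by at least $\eta/16$. Hence (3) and (4) force
$$\frac{n_A}{n}<Q(A)+\eta p,\qquad\frac{n_A}{n-s}>Q(A)-\eta p.$$
Since $s/n\le1/b\le\eta$, the second inequality gives $n_A/n\ge Q(A)-2\eta p$. □

Applying Lemma 1 inside a disagreement region produces the factor $\mathrm{Log}\,\theta$. Fix $f\in\mathcal C$, and write
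$$\Delta(h)=\mathrm{er}(h)-\mathrm{er}(f),\qquad\Delta_m(h)=\mathrm{er}_m(h)-\mathrm{er}_m(f).$$

**Lemma 2.** *There is a universal $C_2\ge1$ with the following property. Let $\mathcal C$ have VC dimension $d$. If $0<\xi\le r$, $u\ge1$ and*
$$m\xi^2\ge C_2\,r\big(d\,\mathrm{Log}\,\theta(r)+u\big),$$
*then $|\Delta_m-\Delta|\le\xi$ on $\mathrm B(f,r)$ with probability at least $1-e^{-u}$.*

*Proof.* Let $A_h^+=\{h\ne f=h^*\}$ and $A_h^-=\{f\ne h=h^*\}$. Then $\Delta(h)=P(A_h^+)-P(A_h^-)$, and likewise for $\Delta_m$ with the empirical measure $P_m$. As $h$ ranges over $\mathrm B(f,r)$, these sets form two families of VC dimension at most $d$. Each set has probability at most $r$ and lies in $D=\mathrm{DIS}(\mathrm B(f,r))$.

By (1), $P(D)\le\pi:=\min\{1,r\theta(r)\}$. Mark every sample point in $D$, and mark the others by independent coins so that the overall marking probability is $\pi$. Given their number $N$, the marked points are i.i.d. from a law $Q$. Our sets satisfy $Q(A)=P(A)/\pi\le p:=r/\pi$, and $1/p\le\theta(r)$.

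Put $\eta=\xi/(10r)$ and take $C_2$ large. Then $|N-m\pi|\le\eta m\pi$ with probability at least $1-e^{-3u}$. Indeed, this is certain if $\pi=1$, and otherwise $\pi\ge r$ and Chernoff's bound applies.

For such $N$ we have $Np\eta^2\ge m\xi^2/(200r)$. So Lemma 1 applies to both families with $3u$ in place of $u$, and gives
$$|P_m(A)-P(A)|\le\frac Nm|Q_N(A)-Q(A)|+\Big|\frac Nm-\pi\Big|Q(A)\le5\eta\pi p=\frac\xi2 .$$
The total failure probability is at most $3e^{-3u}\le e^{-u}$. □

## 5 The Agnostic Guarantee for Multiple Models

Algorithm 1 is DIAM-online with $q=1$, the case covered by [13, Theorem 2]. The only addition is the retirement rule in step 4.

**Algorithm 1** DIAM-online with retirement

> **Initialize:** budget $t$, accuracy $\varepsilon$, thresholds $\tau_{i,j}$. Set $\mathcal L=\emptyset$ and $\hat V_i=\mathcal C_i$. All models are active.
>
> For $m=1,2,\dots$, while budget remains and some model is active:
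>
> 1. Receive $\boldsymbol x_m$.
> 2. If $\boldsymbol x_m\in\mathrm{DIS}(\hat V_i)$ for some active $i$, query its label and add it to $\mathcal L$.
> 3. If $m=2^j$ with $j\ge1$ and $\mathcal L\neq\emptyset$, then for each active $i$ set $\sigma_i=m\tau_{i,j}/|\mathcal L|$ and
> $$\hat V_i\leftarrow\{h\in\hat V_i:\mathrm{er}_{\mathcal L}(h)-\min_{g\in\hat V_i}\mathrm{er}_{\mathcal L}(g)\le\sigma_i\}.$$
> 4. If $m=2^j$ with $j\geq1$, retire each active $i$ with $\tau_{i,j}\le\varepsilon/2$.
>
> **Output:** any $\hat h_i\in\hat V_i$ for each $i$.

The thresholds depend on the noise, which is modeled as in [13].

**Condition 1.** *[15, Tsybakov noise] There are $a_i\ge1$ and $\alpha_i\in[0,1]$ such that $\mathrm{dist}(h,h_i^*)\le a_i(\mathrm{er}(h)-\nu_i)^{\alpha_i}$ for all $h\in\mathcal C_i$.*

Following [13], we use thresholds of the RobustCAL form [6]. Let $\theta_i=\theta_{h_i^*}^{\mathcal C_i}$ and $\gamma=\delta/k$. Dropping the index $i$ and writing $m=2^j$, set
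$$u_j=\ln\frac{(j+1)^2}{\gamma},\qquad\ell_j(r)=d\,\mathrm{Log}\,\theta(r)+u_j,\qquad r_j=a\Big(\frac{ad}m\Big)^{\frac\alpha{2-\alpha}},$$
$$\tau_j=c\min\left\{\Big(\frac{a\,\ell_j(r_j)}m\Big)^{\frac1{2-\alpha}},\ \ \frac{\ell_j(d/m)}m+\sqrt{\frac{\nu\,\ell_j(\nu)}m}\right\}.\tag{5}$$
Here $c\ge12C_2$ is a universal constant, and the square root is zero when $\nu=0$.

**Theorem 2.** *Consider agnostic binary classification. Suppose that each $\mathcal C_i$ has VC dimension $d_i<\infty$ and satisfies Condition 1. Then Algorithm 1 achieves a label complexity $\tilde\Lambda\lesssim\sum_{i=1}^k\min\{\Lambda_i',\Lambda_i''\}$, where*
$$\Lambda_i'=a_i^2\,\theta_i(a_i\varepsilon^{\alpha_i})\,\varepsilon^{2\alpha_i-2}\left(d_i\,\mathrm{Log}\,\theta_i(a_i\varepsilon^{\alpha_i})+\mathrm{Log}\frac{\mathrm{Log}(a_i/\varepsilon)}{\delta/k}\right)\mathrm{Log}\frac1\varepsilon,\tag{6}$$
$$\Lambda_i''=\theta_i(\nu_i+\varepsilon)\left(\frac{\nu_i^2}{\varepsilon^2}+\mathrm{Log}\frac1\varepsilon\right)\left(d_i\,\mathrm{Log}\,\theta_i(\nu_i+\varepsilon)+\mathrm{Log}\frac{\mathrm{Log}(1/\varepsilon)}{\delta/k}\right).\tag{7}$$

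These are the summands of (9) and (10) in [13], with $\delta/k$ for $\delta$. For fixed $k$, they agree with the printed bounds up to a constant. The proof is in Appendix A.1. It also shows how to compute $\varepsilon$ from the budget and the parameters already used in (5), so retirement needs no additional knowledge.

The next result, proved in Appendix A.2, shows that both corrections are forced.

**Proposition 1.** *(i) Without retirement, both bounds fail for $k=2$, whatever nonnegative thresholds are fixed in advance. (ii) With retirement, bound (7) fails if $\delta/k$ is replaced by $\delta$. This holds for all nonnegative thresholds and retirement times determined by $t,\varepsilon,\delta,k$ and the parameters in (5).*

## 6 Conclusion

We derived the label complexity of DIAM-online, and with it that of RobustCAL, from the ordinary VC bound. Counting the blocks that miss a set replaces the localized entropy estimate and Talagrand's inequality. No peeling is needed, because each update concerns a single fixed ball. The analysis also identifies two corrections required in the multiple-model setting. Guarantees for the stricter query rules $q>1$ are left for future work.

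## References

[1] N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. arXiv:1110.2136, 2011.

[2] M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *Journal of Computer and System Sciences*, 75(1):78–89, 2009.

[3] M. Csikós and N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.

[4] R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14(4), 1943.

[5] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34(3), 2006.

[6] S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7(2–3), 2014.

[7] S. Hanneke and R. Nowak. Active learning: From theory to practice. ICML tutorial, Part 2, 2019.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

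[9] S.-J. Huang, Y. Li, and Y.-P. Tang. Active learning for multiple target models. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 48(1), 2026.

[10] V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *Journal of Machine Learning Research*, 11, 2010.

[11] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

[12] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2012.

[13] Y.-P. Tang and S.-J. Huang. Active learning for multiple target models. In *Advances in Neural Information Processing Systems*, 2022.

[14] Y. Tao and Y. Wang. Distribution-sensitive bounds on relative approximations of geometric ranges. arXiv:1903.06617, 2019.

[15] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166, 2004.

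[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

# Appendix

## A Proofs of the Results in Section 5

### A.1 Proof of Theorem 2

Fix one model, drop its index, and take $f=h_i^*$ in the definition of $\Delta$. Define
$$\rho_1(\xi)=a\xi^\alpha,\qquad\rho_2(\xi)=2\nu+\xi.$$
Condition 1 and the triangle inequality give $\mathrm{dist}(h,f)\le\rho(\Delta(h))$ for $\rho=\rho_1$ and $\rho=\rho_2$, respectively. Both functions are nondecreasing and satisfy $\rho(\lambda\xi)\le\lambda\rho(\xi)$ for $\lambda\ge1$. This lets us prove (6) and (7) together.

The function $\ell_j$ is nonincreasing. By (1) and $\ln y\le\sqrt y$,
$$\ell_j(r')\le\ell_j(r)+d\sqrt{r/r'}\qquad\text{for all }r,r'>0.\tag{8}$$

We first isolate the only properties of formula (5) that the proof needs.

**Lemma 3.** *Let $m=2^j$ and $K=16c^4$.*

*(a) $\tau_1\ge1$, and $\tau_{j-1}\le2\tau_j$ for $j\ge2$.*

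*(b) For at least one $\rho\in\{\rho_1,\rho_2\}$, we have $m\tau_j^2\ge(c/3)\,\rho(\tau_j)\,\ell_j(\rho(\tau_j))$.*

*(c) For both choices of $\rho$ and all $0<\xi<\tau_j$, we have $m\xi^2<K\rho(\xi)\,\ell_j(\rho(\xi))$.*

*Proof.* (a) The first claim follows from $\ell_1\ge2$. When $m$ doubles, the $\ell$-terms in (5) do not decrease, and the explicit powers of $1/m$ have exponent at most 1.

(b) If the first entry attains the minimum in (5), then $r_j\le\rho_1(\tau_j)$. Hence $m\tau_j^{2-\alpha}\ge ca\,\ell_j(\rho_1(\tau_j))$, and we multiply by $\tau_j^\alpha$. Otherwise $r=\rho_2(\tau_j)\ge\max\{d/m,\nu\}$. Then $m\tau_j^2\ge c\tau_j\ell_j(r)$ and $m\tau_j^2\ge c\nu\ell_j(r)$, and we add the first inequality to twice the second.

(c) Write $r=\rho(\xi)$ and $L=\ell_j(r)$. We assume $m\xi^2\ge KrL$ and show that $\tau_j\le\xi$.

For $\rho_1$, put $y=m\xi^{2-\alpha}/a\ge KL$. Then $r/r_j=(y/d)^{\alpha/(2-\alpha)}\le y/d$. By (8), $\ell_j(r_j)\le L+\sqrt{dy}\le y/c^2$. Thus $\tau_j\le c\xi(\ell_j(r_j)/y)^{1/(2-\alpha)}\le\xi$.

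For $\rho_2$, we have $r\ge\max\{\xi,\nu\}$. By (8), $\ell_j(d/m)\le L+\sqrt{drm}$ and $\nu\ell_j(\nu)\le2rL$. Thus
$$\tau_j\le c\left(L/m+\sqrt{dr/m}+\sqrt{2rL/m}\right)\le4c\xi/\sqrt K\le\xi.\qquad\square$$

*Proof.* (Theorem 2) We first run the algorithm with no budget limit. The fixed model retires at time $2^J$, where $J$ is the first index with $\tau_J\le\varepsilon/2$. This index is deterministic, and $2\le J<\infty$ by Lemma 3(a,c). Let $V_0=\mathcal C$, and let $V_j$ be the version space after time $2^j$ for $1\le j\le J$.

**Accuracy.** The version spaces are nested, so their current members agree on every point left unqueried so far. The update at $m=2^j$ is therefore
$$V_j=\{h\in V_{j-1}:\Delta_m(h)-\min_{g\in V_{j-1}}\Delta_m(g)\le\tau_j\},\tag{9}$$
whatever the other models have queried.

Let $E_j$ be the event that $|\Delta_m(h)-\Delta(h)|\le\tau_j$ for all $h$ with $\Delta(h)\le4\tau_j$. It is certain if $\tau_j\ge2$. Otherwise take $\rho$ from Lemma 3(b). All these $h$ lie in $\mathrm B(f,r)$ with $r=4\rho(\tau_j)\ge\tau_j$. Since $c\ge12C_2$, Lemma 2 gives $\mathbb P(E_j)\ge1-e^{-u_j}$. So all the $E_j$ hold except with probability at most $\sum_{j\ge1}\gamma/(j+1)^2<2\gamma/3$.

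On these events, we claim that
$$f\in V_j\subseteq H_j:=\{h\in\mathcal C:\Delta(h)\le2\tau_j\}\qquad(1\le j\le J).\tag{10}$$
By induction and Lemma 3(a), $f\in V_{j-1}$ and $\Delta\le4\tau_j$ on $V_{j-1}$. Every $g\in V_{j-1}$ then has $\Delta_m(g)\ge-\tau_j$, so $f$ survives (9). Every survivor $h$ has $\Delta_m(h)\le\tau_j$, so $\Delta(h)\le2\tau_j$. This proves (10). In particular, every member of $V_J$ has excess error at most $\varepsilon$.

**Number of queries.** Under (10), the model requests at most $2+Z$ labels, where
$$Z=\sum_{j=1}^{J-1}\ \sum_{2^j<n\le2^{j+1}}\mathbb I[\boldsymbol x_n\in\mathrm{DIS}(H_j)].$$
The sets $H_j$ are deterministic, so the indicators are independent and $\mathbb E2^Z\le e^{\mathbb EZ}$. By Markov's inequality, $Z\le2\mathbb EZ+\log_2(3/\gamma)$ except with probability at most $\gamma/3$.

To bound $\mathbb EZ$, fix either $\rho$, and put $\theta_*=\theta(\rho(\varepsilon))$ and $\ell_*=\ell_J(\rho(\varepsilon))$. Let $G=\{\varepsilon/2,\varepsilon,2\varepsilon,\dots\}\cap(0,1)$. Assign each $j<J$ to the largest $\xi\in G$ with $\xi<\tau_j$. Then $\Delta\le4\xi$ on $H_j$, because either $\tau_j\le2\xi$ or $\xi\ge1/2$. By (1), Lemma 3(c) and (8),
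$$P(\mathrm{DIS}(H_j))\le4\rho(\xi)\theta_*,\qquad2^j\le3K\ell_*\,\rho(\xi)/\xi^2.\tag{11}$$
A sum of distinct powers of two is at most twice its largest term. Grouping the indices $j$ by $\xi$ therefore gives
$$\mathbb EZ\lesssim\theta_*\ell_*\sum_{\xi\in G}\frac{\rho(\xi)^2}{\xi^2}\lesssim\theta_*\ell_*\cdot\begin{cases}a^2\varepsilon^{2\alpha-2}\,\mathrm{Log}(1/\varepsilon),&\rho=\rho_1,\\ \nu^2/\varepsilon^2+\mathrm{Log}(1/\varepsilon),&\rho=\rho_2.\end{cases}\tag{12}$$

It remains to bound $\ell_*=d\,\mathrm{Log}\,\theta_*+u_J$. Put $M=\mathrm{Log}(a/\varepsilon)$ for $\rho_1$, and $M=\mathrm{Log}(1/\varepsilon)$ for $\rho_2$. Taking logarithms in (11) at $j=J-1$ gives $J\lesssim M+\ln\ell_*\lesssim M\ell_*$. Since $2\ln\ell_*\le\ell_*/2+O(1)$, it follows that $u_J\le\ell_*/2+O(\mathrm{Log}(M/\gamma))$. Hence
$$\ell_*\lesssim d\,\mathrm{Log}\,\theta_*+\mathrm{Log}(M/\gamma).$$
Substitute this in (12), using $\theta(2\nu+\varepsilon)\le\theta(\nu+\varepsilon)$. With probability at least $1-\gamma$, the model retires with only $\varepsilon$-good hypotheses, having requested fewer than $C\min\{\Lambda',\Lambda''\}$ labels for a universal $C$.

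**All models.** Every query is requested by an active model. So with probability at least $1-k\gamma=1-\delta$, all outputs are $\varepsilon$-good and the run uses fewer than
$$\tilde\Lambda(\varepsilon,\delta):=C\sum_i\min\{\Lambda_i',\Lambda_i''\}$$
labels. On this event, a budget $t\ge\tilde\Lambda(\varepsilon,\delta)$ never interrupts the run.

Finally, $\tilde\Lambda$ is continuous in $\varepsilon$ and tends to infinity as $\varepsilon\to0$. Given only the budget, we can thus run the algorithm with the least $\varepsilon\in(0,1)$ such that $\tilde\Lambda(\varepsilon,\delta)\le t$. If there is none, Definition 1 requires nothing. This one run meets Definition 1 for every admissible $\varepsilon$. □

### A.2 Proof of Proposition 1

These examples are not used in the proof of Theorem 2. In both, $P$ is uniform on $[0,1]$ and $\delta=1/4$.

*Proof.* **(i)** Let $\varepsilon$ be small and $p=\sqrt\varepsilon$. Let $h^*=+1$ exactly on $[0,p/2+\varepsilon]$. We take two models of VC dimension 1.

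- $\mathcal C_1$ consists of $h^*$ and all its modifications at a single point. Here $\nu_1=0$, $a_1=\alpha_1=1$ and $\theta_1(\varepsilon)=1/\varepsilon$.
- $\mathcal C_2=\{g_+,g_-\}$, where $g_\pm$ equals $\pm1$ on $[0,p]$ and $-1$ elsewhere. Here $\mathrm{er}(g_\pm)=p/2\mp\varepsilon$, $a_2=p/(2\varepsilon)$, $\alpha_2=1$ and $\theta_2\equiv1$.

Both (6) and (7) sum to $O(\varepsilon^{-1}\mathrm{Log}^2(1/\varepsilon))$.

Modifications of $h^*$ at unseen points have zero empirical error and always survive. Without retirement, model 1 therefore requests every label almost surely, and the run ends after $t$ points.

The set $\hat V_2$ depends only on whether each point is positive in $[0,p]$, negative in $[0,p]$, or outside $[0,p]$. These three types have probabilities $(p/2+\varepsilon,\,p/2-\varepsilon,\,1-p)$. Under the probabilities $(p/2,\,p/2,\,1-p)$, symmetry and $\hat V_2\ne\emptyset$ would make $g_-$ survive with probability at least $1/2$.

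The Kullback–Leibler divergence of the first law from the second is at most the $\chi^2$ divergence, which equals $4\varepsilon^{3/2}$. By Pinsker's inequality, $g_-$ actually survives with probability at least $1/2-\sqrt{2t\varepsilon^{3/2}}$. This exceeds $\delta$ for $t\le\varepsilon^{-3/2}/50$. Since $g_-$ has excess error $2\varepsilon$ and is then a permitted output, both bounds fail as $\varepsilon\to0$.

**(ii)** Let $k$ be large, $\beta=1/k$ and $\varepsilon=1/k^2$. Split $[0,1]$ into equal intervals $I_1,\dots,I_k$. For $z\in\{\pm1\}^k$, let $h^*$ equal $z_i$ on a fraction $1/2+\beta$ of $I_i$, and $-z_i$ on the rest of $I_i$. Let $\mathcal C_i$ contain the two classifiers that are constant on $I_i$ and equal to $h^*$ elsewhere.

Their errors differ by $2\varepsilon$. The parameters do not depend on $z$: we have $d_i=1$, $\theta_i\equiv1$ and $\nu_i=(1/2-\beta)/k$, and we may take $a_i=1$, $\alpha_i=0$. With $\delta$ in place of $\delta/k$, the sum of (7) would be $O(k^3\ln\ln k)$.

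Suppose that budget $t$ suffices for every $z$, and draw $z$ uniformly. The run uses only the interval of each point and the queried labels, and from them it identifies $z$ with probability at least $3/4$. Pad it to exactly $t$ queries.

Let $S_i$ be the number of labels from $I_i$ that equal $z_i$, minus the number that do not. Put $\lambda=(1+2\beta)/(1-2\beta)$. The posterior probability of the true $z$ is $\prod_i(1+\lambda^{-S_i})^{-1}$. The event that the guess is correct while its posterior is at most $1/4$ has probability at most $1/4$. So, with probability at least $1/2$, the product exceeds $1/4$. In that case $\sum_i\lambda^{-S_i}\le3$, and convexity gives
$$\sum_iS_i\ge\frac{k\ln(k/3)}{\ln\lambda}\gtrsim k^2\ln k.$$

On the other hand, $\sum_iS_i$ is a sum of $t$ independent signs of mean $2\beta$. By Chebyshev's inequality, it is at most $2t/k+2\sqrt t$ with probability at least $3/4$. The two events intersect, so $t\gtrsim k^3\ln k$. This exceeds $O(k^3\ln\ln k)$ for large $k$. □
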